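# A Computational Threshold for Learning From Multi-Dimensional Partial Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-dimensional partial label learning (MDPL) trains a predictor of $d$ class variables from one candidate set per variable. Empirical risk minimization succeeds even if the annotator leaves most variables completely open. In this paper, we ask how many variables may be left open before learning becomes computationally hard. For linear class powerset classifiers on $m$ Gaussian features, we find a sharp threshold at $\sigma=\sum_i 1/k_i$, where $k_i$ is the size of the $i$-th class space. This is the expected number of variables that a blind guess gets right. For bounded class spaces, the statistical query complexity is $m^{O(d)}$ below the threshold and $m^{2^{\Theta(d)}}$ above it, up to factors independent of $m$. Both statements follow from bounds for general annotators, which here reduce to classical bounds on the size of error-correcting codes.

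## 1 Introduction

In multi-dimensional classification (MDC), an instance is described by several class variables at once, and complete annotations are expensive. Wang *et al.* [2020] therefore introduced MDPL, in which each variable comes with a set of candidate labels. They study learnability when the partial hamming loss is at least a fraction $\gamma$ of the true hamming loss. For correlated variables they use the *Class Powerset* (CP) model, implemented with one linear score for each of the $K$ label combinations.

Their guarantee counts examples, and leaves open the cost of finding the classifier. Consider an annotator with a fixed budget, who identifies $d-q$ random variables of each instance and marks every label of the other $q$ as a candidate. The learnability condition holds with $\gamma=1-q/d$, so the sample bound deteriorates gradually as $q$ grows. Does the computational cost also deteriorate gradually?

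| Open variables | Examples sufficient for ERM | Statistical query complexity |
|---|---|---|
| $q\le(\frac12-\mu)d$ | $\tilde O(m)$ | $m^{O(d)}$ |
| $q\le \frac12 d$ | $\tilde O(m)$ | $m^{O(d^6)}$ |
| $(\frac12+\mu)d\le q<d$ | $\tilde O(m)$ | $m^{2^{\Theta(d)}}$ |

Table 1: The threshold for $d$ binary variables and fixed $\mu>0$. Factors independent of $m$ are omitted.

Our main contribution is to show that it does not (Table 1). We attach two numbers $\kappa\le\vartheta$ to an annotator and prove that the exponent of $m$ lies roughly between $\kappa/\log K$ and $\vartheta^5\log K$. The upper bound rests on a geometric property of linear classifiers. The lower bound constructs a classifier whose candidate sets are exactly uncorrelated with all low-degree polynomials. For the budgeted annotator, both numbers change from bounded to exponential at $q=\sigma$.

## 2 Related Work

### 2.1 Multi-Dimensional Classification

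CP [Read *et al.*, 2014] treats each label combination as a class. Given complete labels, a consistent linear CP classifier can be found by linear programming. Efficient multi-class learners now exist even with adversarial noise and unlabeled regions [Diakonikolas *et al.*, 2026], but each labeled example must still name a single class.

Under Gaussian features one can also fit each variable separately by polynomial regression [Klivans *et al.*, 2008]. This tolerates open variables and costs $m^{\mathrm{poly}(K/\epsilon)}$. To our knowledge, it is the best previous bound for our problem when $q$ is a constant fraction of $d$. Below the threshold, we reduce the exponent to $O(\log K)$, independently of $\epsilon$.

### 2.2 Partial Label Learning

Statistical guarantees usually assume a small ambiguity degree, meaning that each wrong label is excluded with probability at least $\gamma$ [Cour *et al.*, 2011; Liu and Dietterich, 2014]. The efficient reduction of Fotakis *et al.* [2021] instead needs the law of the candidate sets to determine the law of the label. A small ambiguity degree does not imply this [Yoshida *et al.*, 2021], and it fails for our annotator whenever $q\ge1$.

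The closest work is [Diakonikolas *et al.*, 2025a]. It proves an $m^{\Omega(K)}$ statistical query lower bound for linear classifiers with Gaussian features and partial labels, where $\gamma=1/\mathrm{poly}(K)$ and the target error is $O(1/K)$. Related bounds for noisy labels appear in [Diakonikolas *et al.*, 2025b]. Our lower bound applies to every admissible annotator with large $\kappa$, allows constant $\gamma$, and rules out even a small advantage over blind guessing. For a sufficiently small constant $\gamma$, its exponent is still $\Omega(K^{0.99})$.

Our algorithm follows the iterative subspace scheme of [Diakonikolas *et al.*, 2025a]; see also [Damian *et al.*, 2025]. Those works reduce learning to the existence of an informative moment. Our task is to bound the degree of that moment when only candidate sets are seen.

## 3 Learning Framework

Let $\mathcal Y=\mathcal C_1\times\dots\times\mathcal C_d$, with $k_i=|\mathcal C_i|\ge2$, $K=\prod_i k_i$ and $\sigma=\sum_i1/k_i$. A *CP hypothesis* is a map

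$$h(x)=\operatorname*{argmax}_{Y\in\mathcal Y}\ \langle w_Y,x\rangle+b_Y,$$

with ties broken by a fixed order. Each region $h^{-1}(Y)$ is convex, and distinct labels with nonempty regions have distinct weight vectors.

An *annotator* is a known conditional law $\nu(S\mid Y)$ on candidate collections $S=(s_1,\dots,s_d)$ with $y_i\in s_i$. An example is a pair $(x,S)$, where $x\sim N(0,I_m)$ and $S\sim\nu(\cdot\mid h^*(x))$ for an unknown CP hypothesis $h^*$. Let $\ell_Y(Z)$ be the fraction of coordinates in which $Y$ and $Z$ differ. The *hamming loss* is $\mathcal L^H(h)=E\,\ell_{h(x)}(h^*(x))$. A uniformly random guess has loss $1-\sigma/d\ge1/2$.

For $0\le q<d$, the *$q$-open annotator* $\nu_q$ picks a uniformly random set of $q$ variables. It reports $s_i=\mathcal C_i$ on this set and $s_i=\{y_i\}$ elsewhere. The partial hamming loss $E\frac1d\sum_i\mathbb I(h^i(x)\notin s_i)$ then equals $(1-q/d)\mathcal L^H(h)$ for every $h$. CP hypotheses have Natarajan dimension at most $K(m+1)$ [Shalev-Shwartz and Ben-David, 2014]. Hence, by the argument of Wang *et al.* [2020], ERM needs only $\tilde O(m)$ examples when the other parameters are fixed.

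**The visible space.** Let $V\subseteq\mathbb R^{\mathcal Y}$ be the span of the functions $\nu(S\mid\cdot)$. It consists of the functions of $Y$ that have an unbiased estimator based on $S$. Let $\Pi$ be the orthogonal projection onto $V$, let $e_Y$ be the standard basis vectors, and let $|\cdot|$ be the Euclidean norm.

Throughout, annotators are assumed *admissible*: $V$ contains every function of a single class variable. In particular, $\mathbf 1\in V$ and $\ell_Y\in V$, so that

$$\langle \ell_Y,F\rangle=\langle \ell_Y,\Pi F\rangle\quad\text{for all }F,\qquad |\ell_Y|\le\sqrt K. \tag{1}$$

Every $\nu_q$ is admissible. Our two parameters are

$$\kappa=\min_Y\frac1{|\Pi e_Y|^2},\qquad \vartheta=\max_{F\ge0,\ F\ne0}\frac{|F|^2}{|\Pi F|^2}. \tag{2}$$

They satisfy $1\le\kappa\le\vartheta\le K$.

**The cost of learning.** A statistical query (SQ) learner [Kearns, 1998] submits functions $\phi(x,S)\in[-1,1]$ and receives $E\phi$ up to an additive tolerance. It may output any classifier. The *exponent* $\alpha(\nu)$ is the infimum of all $a$ such that, for every $\epsilon>0$, some learner attains $\mathcal L^H\le\epsilon$ with probability at least $2/3$ using $O(m^a)$ queries of tolerance $\Omega(m^{-a})$. The hidden factors may depend on $\nu$ and $\epsilon$.

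For a vector-valued function on Gaussian space, write $\|f\|^2=E|f(x)|^2$. Its part in Hermite degrees $1,\dots,D$ is $f^{[1,D]}$, and $f^{\le D}$ and $f^{>D}$ are defined similarly. Standard facts about Hermite expansions can be found in [O'Donnell, 2014]. Logarithms are natural, and $c,C$ denote positive absolute constants.

## 4 Computational Complexity of MDPL

This section proves the following threshold.

**Theorem 1.** *Fix $k\ge2$ and $\mu>0$. Suppose that $k_i\le k$ for all $i$ and that $0\le q<d$. As $d\to\infty$,*

$$\alpha(\nu_q)=\begin{cases}O(d)&\text{if } q\le\sigma-\mu d,\\ O(d^6)&\text{if } q\le\sigma,\\ 2^{\Theta(d)}&\text{if } q\ge\sigma+\mu d.\end{cases}$$

We first bound $\alpha(\nu)$ for general annotators, and then estimate $\vartheta$ and $\kappa$ for $\nu_q$.

### 4.1 Tractable Case

**Theorem 2.** *For every admissible annotator there is an integer $D\le C\vartheta^5\log K$ with the following property. For every $\epsilon>0$, an SQ learner attains $\mathcal L^H\le\epsilon$ using $O(m^D)$ queries of tolerance $\Omega(m^{-D})$. Run on examples, it succeeds with probability $1-\delta$ in time $m^{O(D)}\log(2/\delta)$, in real arithmetic and up to a factor depending on $\nu$ and $\epsilon$.*

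The idea is that only $O(\vartheta)$ label distributions with disjoint supports can look alike through the annotator, whereas small shifts of the Gaussian produce more than that. We begin with the geometry. All balls are open.

**Lemma 1.** *Let $h$ be a CP hypothesis, let $\rho>0$, and let $i\ge0$ be an integer. Every ball of radius $5^i\rho$ contains either a ball of radius $\rho$ on which $h$ is constant, or $2^i$ balls of radius $\rho$ whose images under $h$ are pairwise disjoint.*

*Proof.* We use induction on $i$, the case $i=0$ being trivial. Write the given ball as $B(\theta,5a)$, where $a=5^{i-1}\rho$. If $h$ is constant on $B(\theta,a)$, we are done.

Otherwise, choose $Y,Y'\in h(B(\theta,a))$ maximizing $\Delta=|w_Y-w_{Y'}|>0$, and put $u=(w_Y-w_{Y'})/\Delta$. We claim that the balls $B(\theta\pm4au,a)$ have disjoint images. Applying the induction hypothesis to both then proves the lemma.

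Suppose that $h(x_+)=h(x_-)=Z$ with $x_\pm\in B(\theta\pm4au,a)$. By convexity, $h$ takes the value $Z$ at their midpoint, which lies in $B(\theta,a)$. Hence $w_Z$ is within $\Delta$ of both $w_Y$ and $w_{Y'}$. Since

$$\langle w_Y-w_Z,u\rangle+\langle w_{Y'}-w_Z,-u\rangle=\Delta,$$

we may assume by symmetry that the first term is at least $\Delta/2$.

Choose $x_0\in B(\theta,a)$ with $h(x_0)=Y$. Then $x_+=x_0+4au+e$ with $|e|<2a$. The score of $Y$ minus the score of $Z$ is nonnegative at $x_0$, so at $x_+$ it is at least $2a\Delta-\Delta|e|>0$. This contradicts $h(x_+)=Z$. □

Define the *impurity* of $h$ by $\iota(h)=1-\max_Y\Pr(h(x)=Y)$.

**Lemma 2.** *There are an integer $D\le C\vartheta^5\log K$ and a number $c_0\in(0,1]$, both depending only on $\nu$, such that every CP hypothesis $h$, in any dimension, satisfies*

$$\|f^{[1,D]}\|\ge c_0\,\iota(h),\qquad\text{where } f(x)=\Pi e_{h(x)}. \tag{3}$$

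*Proof.* Write $\iota=\iota(h)$ and assume $\iota>0$. Let $j=\lceil\log_2K\rceil$ and $\iota_0=\Pr(N(0,1)\ge4\sqrt j)$, so that $\iota_0\ge K^{-C}$.

*Case 1: $\iota<\iota_0$.* Let $Y$ be the most likely label. The complement of its region is a union of fewer than $K$ halfspaces, so one of them has measure in $[\iota/K,\iota]$. Up to its boundary, this halfspace is $\{\langle u,x\rangle\ge a\}$ with $|u|=1$ and $a\ge4\sqrt j$.

Put $\psi(x)=\langle\ell_Y,f(x)\rangle=\ell_Y(h(x))$ and $p(x)=\langle u,x\rangle^{2j}$. Then $\psi\ge1/d$ on the halfspace, $E\psi\le\iota$, $Ep\le(2j)^j$ and $\|p\|\le(4j)^j$. Since $8^j\ge K^3\ge2dK$,

$$\operatorname{Cov}(\psi,p)\ge\frac{\iota}{dK}(16j)^j-\iota(2j)^j\ge\iota(2j)^j.$$

By Eq. (1), the left side is at most $\sqrt K\,\|f^{[1,2j]}\|\,\|p\|$. Thus $\|f^{[1,2j]}\|\ge2^{-j}\iota/\sqrt K$.

*Case 2: $\iota\ge\iota_0$.* Let $F_\theta\in\mathbb R^{\mathcal Y}$ be the law of $h(x+\theta)$. Set

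$$\beta=\frac{\iota_0}{6d\sqrt K},\qquad e^{-\rho^2/2}=\frac\beta{\sqrt K},\qquad t=2^i\in(4\vartheta,8\vartheta],\qquad R=5^i\rho.$$

Then $R^2\le t^5\rho^2\le C\vartheta^5\log K$. We claim that

$$|\Pi F_\theta-\Pi F_0|>\beta\quad\text{for some }|\theta|\le R. \tag{4}$$

A convex region that misses $B(\theta,\rho)$ lies in a halfspace at distance $\rho$ from $\theta$. Therefore,

$$F_\theta(Z)\le\beta/\sqrt K\qquad\text{for every } Z\notin h(B(\theta,\rho)). \tag{5}$$

Apply Lemma 1 to $B(0,R)$. If $h\equiv Y$ on some $B(\theta,\rho)$ inside it, then Eq. (5) gives

$$\langle\ell_Y,F_0-F_\theta\rangle\ge\iota_0/d-\sqrt K\beta=5\sqrt K\beta,$$

and Eq. (4) follows from Eq. (1).

Otherwise, we have $t$ balls $B(\theta_n,\rho)$ with disjoint images. Let $G_n\ge0$ be the restriction of $F_{\theta_n}$ to the $n$-th image. These vectors are orthogonal, and $|G_n-F_{\theta_n}|\le\beta$ by Eq. (5). Put $r=|\Pi F_0|$. Since $\langle\Pi F_0,\mathbf 1\rangle=1$, we have $r\ge K^{-1/2}\ge6\beta$.

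If Eq. (4) fails, then $|\Pi G_n-\Pi F_0|\le2\beta\le r/3$ for every $n$. The average $\bar G$ of the $G_n$ then satisfies

$$\frac{2r}3\le|\Pi\bar G|\le|\bar G|=\frac1t\Big(\sum_n|G_n|^2\Big)^{1/2}\le\sqrt{\frac\vartheta t}\cdot\frac{4r}3,$$

where the last step uses Eq. (2). This contradicts $t>4\vartheta$, so Eq. (4) holds.

It remains to pass from shifts to moments. We have

$$\Pi F_\theta-\Pi F_0=E\big[f(x)\big(e^{\langle\theta,x\rangle-|\theta|^2/2}-1\big)\big].$$

The degree-$n$ Hermite part of the exponential has squared norm $|\theta|^{2n}/n!$, which is at most $2^{-n}$ for $n\ge6R^2$. Since $\|f\|\le1$, every integer $D\ge6R^2$ satisfies

$$\beta<e^{R^2/2}\|f^{[1,D]}\|+2^{-D/2}.$$

Take the least $D\ge\max(6R^2,2j)$ with $2^{-D/2}\le\beta/2$. Both cases then give Eq. (3), with $c_0=\min(2^{-j}/\sqrt K,\ \beta e^{-R^2/2}/2)$. □

We now describe the learner. Let $f=\Pi e_{h^*}$ and $\xi=c_0\epsilon/(8\sqrt K)$.

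For Gaussians $x,x'$ with correlation $1-1/D'$, any fixed halfspace separates them with probability at most $C/\sqrt{D'}$. The value of $h^*$ is determined by fewer than $K^2$ halfspaces, so

$$2(1-e^{-1})\|f^{>D'}\|^2\le E|f(x)-f(x')|^2\le CK^2/\sqrt{D'}.$$

Fix $D'\ge D$, independent of $m$ and $h^*$, so that $\|f^{>D'}\|\le\xi$.

For a subspace $U\subseteq\mathbb R^m$, let $\mathcal P_U$ consist of the $\mathbb R^{\mathcal Y}$-valued polynomials of total degree at most $D'$ and of degree at most $D$ in the $U^\perp$ variables. Let $f_U$ be the projection of $f$ onto $\mathcal P_U$. In any orthonormal basis adapted to $U\oplus U^\perp$, it is obtained by deleting Hermite terms of $f$. Starting from $U=\{0\}$, the learner repeats the following steps.

1. Estimate $g\in\mathcal P_U$ with $\|g-f_U\|\le\xi/\sqrt D$.
2. Find a unit vector $u\in U^\perp$ maximizing $\|\partial_ug\|$, which is an eigenvector computation. If the maximum is at least $2\xi$, add $u$ to $U$ and return to Step 1.
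3. Otherwise, or if $U=\mathbb R^m$, output $\hat h(x)=\operatorname{argmin}_Y\langle\ell_Y,g_0(x)\rangle$. Here $g_0=E[g\mid x_U]$, and $x_U$ is the projection of $x$ onto $U$.

*Number of rounds.* For unit $u\in U^\perp$, we have $\|\partial_u(g-f_U)\|\le\sqrt D\|g-f_U\|\le\xi$. Each added vector therefore satisfies $\|\partial_uf^{\le D'}\|\ge\|\partial_uf_U\|\ge\xi$. The added vectors are orthonormal, and $\|\nabla f^{\le D'}\|^2\le D'$. Hence at most $D'/\xi^2$ vectors are added.

*Accuracy.* On termination, the quadratic form $u\mapsto\|\partial_uf_U\|^2$ on $U^\perp$ has eigenvalues at most $9\xi^2$. It vanishes on vectors orthogonal to all the weights of $h^*$, so its rank is at most $K$ and its trace is at most $9K\xi^2$. This trace bounds the squared norm of the terms of $f_U$ with positive $U^\perp$-degree. Adding the tail $f^{>D'}$, the terms of $f$ with $U^\perp$-degree in $[1,D]$ have squared norm at most $10K\xi^2$.

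For $a\in U$, the restriction $h_a=h^*(a+\cdot)$ is a CP hypothesis on $U^\perp$. Squaring Eq. (3) and averaging over $a=x_U$ gives $c_0^2E\,\iota(h_a)^2\le10K\xi^2$.

Given $x_U=a$, the expected loss of predicting $Y$ is $\langle\ell_Y,E[f\mid x_U]\rangle$, and its minimum over $Y$ is at most $\iota(h_a)$. Moreover, $\|g_0-E[f\mid x_U]\|\le2\xi$. Consequently,

$$\mathcal L^H(\hat h)\le E\,\iota(h_a)+2\sqrt K\cdot2\xi\le(\sqrt{10}+4)\sqrt K\,\xi/c_0\le\epsilon.$$

*Cost.* The rows of $\Pi$ lie in $V$, so some fixed function $\hat f(S)$ satisfies $E[\hat f(S)\mid x]=f(x)$. Since $\dim U$ is bounded independently of $m$, Step 1 needs $N=O(m^D)$ scalar coefficients, each to accuracy $\tau_0=\xi/\sqrt{DN}$.

Each coefficient is a coordinate of $E[\hat f(S)H(x)]$ for a normalized Hermite polynomial $H$. Replacing $H$ by $H\,\mathbb I(|H|\le2/\tau_0)$ changes it by at most $\tau_0/2$, because $|f|\le1$ and $EH^2=1$. After rescaling, one query of tolerance $\Omega(\tau_0^2)=\Omega(m^{-D})$ suffices. Hoeffding's inequality, with fresh examples in each round, gives the stated running time. This proves Theorem 2.

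### 4.2 Intractable Case

**Theorem 3.** *Let $\nu$ be admissible with $\kappa\ge C\log^2K$. Put $D=\lfloor c\kappa/\log K\rfloor$, let $m\ge CD^3$, and let $\tau=\sqrt{2K}\,m^{-D/8}$. Consider any SQ learner making at most $e^{\sqrt m/8}/8$ queries of tolerance at least $\tau$. There are a CP target and a valid oracle for which, with probability at least $1/2$, its output satisfies*

$$\mathcal L^H(\hat h)\ge1-\sigma/d-\tau.$$

*In particular, $\alpha(\nu)\ge D/8$.*

The target will depend on one hidden direction. We cut that line into short blocks and fill each block with a group of labels that looks nearly uniform through the annotator. Convexity forbids using a label twice, so the groups must be disjoint. We then move the boundaries between labels until the low moments cancel exactly.

Fix $\eta=1/25$, and let $E_A$ denote the uniform average over $A\subseteq\mathcal Y$. The groups come from the sampling argument of Talagrand [1990].

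**Lemma 3.** *If $\kappa\ge CL\log K$, there are disjoint nonempty sets $A_1,\dots,A_L\subseteq\mathcal Y$ such that, for every $j$ and every $v\in V$,*

$$\big|E_{A_j}v-E_{\mathcal Y}v\big|\le\eta E_{\mathcal Y}|v|,\qquad \big|E_{A_j}|v|-E_{\mathcal Y}|v|\big|\le\eta E_{\mathcal Y}|v|. \tag{6}$$

*Under an average, $|v|$ denotes the pointwise absolute value.*

*Proof.* Assign each label independently and uniformly to one of $2L$ groups. Let $\chi$ be the indicator vector of one group $A$, and let $p=1/(2L)$. For $\varphi(s)=s$ or $\varphi(s)=|s|$, define

$$X_\varphi=\sup\Big\{\Big|\sum_Y(\chi_Y-p)\varphi(v(Y))\Big|\ :\ v\in V,\ \sum_Y|v(Y)|\le1\Big\}.$$

Let $\varepsilon_Y$ be independent random signs. Symmetrization, followed by the contraction inequality [Ledoux and Talagrand, 1991, Theorem 4.12], costs a factor of two at each step and gives

$$EX_\varphi\le4E\sup_v\Big|\sum_Y\varepsilon_Y\chi_Yv(Y)\Big|\le4E\max_Z\Big|\sum_Y\Pi_{ZY}\varepsilon_Y\chi_Y\Big|.$$

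By Eq. (2), each summand on the right is at most $1/\kappa$ in absolute value, and each sum has variance $p|\Pi e_Z|^2\le p/\kappa$. Bernstein's inequality yields

$$EX_\varphi\le C'\Big(\sqrt{\frac{p\log K}\kappa}+\frac{\log K}\kappa\Big)\le\frac{\eta p}{16},$$

where $C'$ is absolute and $C$ is taken large enough.

By Markov's inequality, both suprema are at most $\eta p/4$ with probability at least $1/2$. On this event, taking $v=\mathbf 1/K$ gives $\big||A|/K-p\big|\le\eta p/4$. Whenever $\sum_Y|v(Y)|=1$, it follows that

$$|E_A\varphi(v)-E_{\mathcal Y}\varphi(v)|\le\frac{\eta p/2}{|A|}\le\frac\eta K.$$

This is Eq. (6) for $A$. The expected number of such groups is at least $L$, so some assignment has at least $L$ of them. □

The next lemma turns approximate cancellation into exact cancellation. A topological step serves the same purpose in the construction of spherical designs [Bondarenko *et al.*, 2013]. We use two inequalities for a univariate polynomial $p$ of degree at most $D$, under the standard Gaussian measure $\mathcal N$:

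$$E|p'|\le C\sqrt D\,E|p|,\qquad (Ep^2)^{1/2}\le3^DE|p|. \tag{7}$$

The first is Freud's inequality; see [Eskenazis and Ivanisvili, 2020, Theorem 1]. The second follows from the hypercontractive bound $\|p\|_4\le3^{D/2}\|p\|_2$ and Hölder's inequality.

**Lemma 4.** *If $D\ge\log K$ is an integer and $\kappa\ge CD\log K$, there is a CP hypothesis $h_0$ on $\mathbb R$ such that $f_0=\Pi e_{h_0}-\mathbf 1/K$ has no Hermite component of degree at most $D$.*

*Proof.* Let $V_0=\{v\in V:E_{\mathcal Y}v=0\}$. Let $\mathcal Q$ be the space of polynomials $P(Y,z)$ of degree at most $D$ in $z$ with coefficients in $V_0$, normed by $\|P\|_1=\int E_{\mathcal Y}|P(\cdot,z)|\,d\mathcal N$. Since $f_0$ is the projection of $e_{h_0}$ onto $V_0$, it suffices to achieve $\int P(h_0(z),z)\,d\mathcal N=0$ for all $P\in\mathcal Q$.

*Blocks.* Put $z_0=6\sqrt D$. By Cauchy–Schwarz, Eq. (7) and $K\le e^D$,

$$\int_{|z|>z_0}\max_Y|P(Y,z)|\,d\mathcal N\le\sqrt2\,e^{-9D}\,3^DK\|P\|_1\le\eta\|P\|_1. \tag{8}$$

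Divide $[-z_0,z_0]$ into $L=C_1D$ intervals $I_j$ of length $\lambda=12/(C_1\sqrt D)$, where $C_1$ is a large absolute integer. Define

$$n_j=\mathcal N(I_j),\qquad v_j(Y)=\int_{I_j}P(Y,z)\,d\mathcal N,\qquad o_j(Y)=\int_{I_j}|\partial_zP(Y,z)|\,dz.$$

Then $v_j\in V_0$, and $o_j(Y)$ bounds the oscillation of $P(Y,\cdot)$ on $I_j$. The Gaussian density varies by a factor of at most $e^{z_0\lambda}=e^{72/C_1}$ on each block. For large $C_1$, Eq. (7) therefore gives

$$\sum_jn_jE_{\mathcal Y}o_j\le\lambda e^{72/C_1}\|\partial_zP\|_1\le\eta\|P\|_1. \tag{9}$$

Also, $\int_{I_j}|P(Y,z)|\,d\mathcal N\le|v_j(Y)|+n_jo_j(Y)$. Together with Eqs. (8) and (9), this gives

$$(1-2\eta)\|P\|_1\le\sum_jE_{\mathcal Y}|v_j|\le\|P\|_1. \tag{10}$$

*A family of classifiers.* Take $A_1,\dots,A_L$ from Lemma 3. Let $\Omega$ be the compact convex set of functions $\omega:\bigcup_jA_j\to[-\frac12,\frac12]$ with $E_{A_j}\omega=0$ for all $j$.

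Given $\omega$, split $I_j$ into consecutive intervals $J_Y$, one for each $Y\in A_j$ in a fixed order, with

$$\mathcal N(J_Y)=n_j\,\frac{1+\omega(Y)}{|A_j|}.$$

Let $h_\omega=Y$ on $J_Y$, and extend the two outermost labels to $\pm\infty$. Up to endpoints, $h_\omega$ is a CP hypothesis. Indeed, use as scores the pieces of a convex piecewise linear function with these breakpoints, and give each unused label one of these scores minus one.

Define two maps from $\Omega$ to the dual space $\mathcal Q^*$:

$$\Phi(\omega)(P)=\int P(h_\omega(z),z)\,d\mathcal N,\qquad \Lambda(\omega)(P)=\sum_jE_{A_j}[\omega v_j].$$

The first is continuous and the second is linear. We seek a zero of $\Phi$.

*The maps are close.* Removing the range $|z|>z_0$ changes $\Phi(\omega)(P)$ by at most $\eta\|P\|_1$. Next, replace the Gaussian average of $P(Y,\cdot)$ on each $J_Y$ by its average on the enclosing block. Applying Eq. (6) to $\partial_zP(\cdot,z)$ and then Eq. (9), the change is at most

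$$\tfrac32\sum_jn_jE_{A_j}o_j\le\tfrac32(1+\eta)\eta\|P\|_1\le2\eta\|P\|_1.$$

The resulting expression is $\Lambda(\omega)(P)+\sum_jE_{A_j}v_j$. The last sum is at most $\eta\|P\|_1$ in absolute value, by Eqs. (6) and (10). Thus $\Phi(\omega)-\Lambda(\omega)$ has dual norm at most $4\eta<1/5$.

*The linear map has a large image.* Given $P$, choose $\omega=\frac14(\operatorname{sgn}v_j-E_{A_j}\operatorname{sgn}v_j)$ on each $A_j$. This function lies in $\Omega$, and Eqs. (6) and (10) give

$$\Lambda(\omega)(P)\ge\frac14\sum_j\big(E_{A_j}|v_j|-|E_{A_j}v_j|\big)\ge\frac{(1-2\eta)^2}4\|P\|_1\ge\frac15\|P\|_1.$$

By the separation theorem, the compact convex set $\Lambda(\Omega)$ contains the dual ball of radius $1/5$.

*A fixed point.* The correspondence

$$\omega\longmapsto\{\omega'\in\Omega:\ \Lambda(\omega')=\Lambda(\omega)-\Phi(\omega)\}$$

therefore has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $\omega$. There $\Phi(\omega)=0$, and we take $h_0=h_\omega$. □

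The rest is the usual hidden direction argument [Diakonikolas *et al.*, 2017], with the counting step of Szörényi [2009]. Choose the constants in Theorem 3 so that Lemma 4 applies, $m^{D/4}\le e^{\sqrt m/8}$ and $e^{\sqrt m/8}\ge8$.

Hoeffding's inequality and a union bound over random sign vectors give $M=\lfloor e^{\sqrt m/4}\rfloor$ unit vectors whose pairwise inner products are at most $m^{-1/4}$ in absolute value. For each such $u$, take the target $h_0(\langle u,x\rangle)$ and put $f_u(x)=f_0(\langle u,x\rangle)$. By Lemma 4,

$$\|f_u\|\le1,\qquad |E\langle f_u,f_{u'}\rangle|\le|\langle u,u'\rangle|^{D+1}\le m^{-D/4}\quad(u\ne u').$$

Say that a function $\psi:\mathbb R^m\to V$ with entries in $[-1,1]$ *exposes* $u$ if $|E\langle\psi,f_u\rangle|>\tau$. If it exposes $n$ vectors, then summing with suitable signs and applying Cauchy–Schwarz gives

$$n^2\tau^2\le K\big(n+n^2m^{-D/4}\big).$$

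Hence $n\le m^{D/4}\le e^{\sqrt m/8}$.

To a query $\phi$ associate $\psi(x)=\sum_S\phi(x,S)\nu(S\mid\cdot)$. Under target $u$, its true value is $E\langle\psi,\mathbf 1/K\rangle+E\langle\psi,f_u\rangle$. The first term is thus a valid answer unless $\psi$ exposes $u$. Similarly, Eq. (1) shows that an output $\hat h$ has

$$\mathcal L^H(\hat h)=1-\sigma/d+E\langle\ell_{\hat h(x)},f_u(x)\rangle.$$

Fix the learner's randomness and answer every query by its first term. The queries and the output together expose at most $e^{\sqrt m/4}/4\le M/2$ vectors. For every other $u$, all these answers are valid and the loss is at least $1-\sigma/d-\tau$. Let the oracle for $u$ give this answer whenever it is valid, and the true value otherwise. Averaging over the learner's randomness yields a $u$ for which it fails with probability at least $1/2$. This proves Theorem 3.

### 4.3 Locating the Threshold

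The first estimate below is the bound of Plotkin [1960], in the spectral form of Delsarte [1973].

**Lemma 5.** *For the annotator $\nu_q$,*

$$\vartheta\le\frac{d+1-q}{\sigma+1-q}\quad\text{if }q\le\sigma,\qquad\qquad \kappa\ge e^{2(q-\sigma)^2/d}\quad\text{if }q\ge\sigma.$$

*Proof.* Let $T_i$ be the operator that averages over the $i$-th class variable. For $J\subseteq[d]$, let $W_J$ be the subspace on which $T_i$ is the identity for $i\in J$ and zero for $i\notin J$. These subspaces decompose $\mathbb R^{\mathcal Y}$ orthogonally, and $\dim W_J=\prod_{i\notin J}(k_i-1)$. Since $V$ is spanned by the functions that ignore some $q$ variables, $V=\bigoplus_{|J|\ge q}W_J$.

The matrix $T=\sum_i(T_i-I/k_i)$ has nonnegative entries and acts on $W_J$ as $|J|-\sigma$. For $F\ge0$,

$$0\le\langle F,TF\rangle\le(d-\sigma)|\Pi F|^2+(q-1-\sigma)\big(|F|^2-|\Pi F|^2\big).$$

Rearranging gives the first estimate.

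By symmetry, $\Pi$ has constant diagonal. Hence $1/\kappa=\dim V/K=\Pr(\sum_iB_i\ge q)$, where the $B_i$ are independent Bernoulli variables with means $1/k_i$. Hoeffding's inequality gives the second estimate. □

In the setting of Theorem 1, $\log K=\Theta(d)$. If $q\le\sigma-\mu d$ then $\vartheta\le1/\mu$, and if $q\le\sigma$ then $\vartheta\le d+1$. Theorem 2 gives the first two cases.

If $q\ge\sigma+\mu d$, then $\kappa\ge e^{2\mu^2d}$, and Theorem 3 gives $\alpha(\nu_q)\ge2^{\Omega(d)}$. Theorem 2 with $\vartheta\le K$ gives $\alpha(\nu_q)\le2^{O(d)}$. This completes the proof of Theorem 1.

### 4.4 Further Discussion

**Remark on the Learnability Condition**

The constant $\gamma$ does not determine the computational cost. Suppose the annotator opens each variable *independently* with probability $1-\gamma$. For fixed $\gamma$, an example is then complete with probability $\gamma^d\ge1/\mathrm{poly}(K)$, and linear programming on the complete examples takes time $\mathrm{poly}(m,K,1/\epsilon)$.

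Now take binary variables and open *exactly* $(1-\gamma)d$ of them, with $\gamma<1/2$. The partial hamming loss is unchanged. However, $\kappa\ge K^{1-H(\gamma)}$, where $H$ is the binary entropy, so the exponent is $\Omega(K^{1-H(\gamma)}/\log K)$.

Hardness also persists with $\gamma$ arbitrarily close to one, since the threshold is $q=d/k$ when all $k_i=k$. It even appears with two variables: for $d=2$ and $q=1$ we have $\kappa=k^2/(2k-1)$, so the exponent is $\Omega(k/\log k)$.

**Relation to Error-Correcting Codes**

Let all $k_i=k$, and consider $k$-ary codes of length $d$ that correct $d-q$ erasures. Then

$$\kappa=k^d\Big/\sum_{j\le d-q}\binom dj(k-1)^j$$

is exactly the Gilbert–Varshamov lower bound $\mathrm{GV}$ on their maximum size.

For the other direction, take any nonnegative matrix $T$ whose entries depend only on Hamming distance, with unit diagonal and nonpositive eigenvalues on $V^\perp$. If its row sum is $s$, then $|F|^2\le\langle F,TF\rangle\le s|\Pi F|^2$ for all $F\ge0$. The least such $s$ is the linear programming upper bound $\mathrm{LP}$ of Delsarte [1973]. Whenever $\mathrm{GV}\ge C\log^2K$, we conclude that

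$$\frac{c\,\mathrm{GV}}{\log K}\le\alpha(\nu_q)\le C\,\mathrm{LP}^5\log K.$$

Learning thus becomes hard at the point where exponentially large codes begin to exist.

**Practical Implementation**

Our results concern the exponent of $m$. Even below the threshold, the factor hidden in Theorem 2 is exponential in a polynomial of $K/\epsilon$, so we do not propose the learner as a practical method. It also relies on Gaussian features and on an annotator who, given the label, ignores $x$. The lower bound is unconditional, but applies only to SQ learners.

## 5 Conclusion

In this paper, we studied how the number of open class variables affects the computational cost of MDPL. For linear class powerset classifiers on Gaussian features, the SQ exponent jumps from $O(d)$ to $2^{\Theta(d)}$ as this number passes $\sum_i1/k_i$, although the sample complexity stays nearly linear in $m$. The proof gives an upper bound for every admissible annotator, and a lower bound whenever $\kappa$ is large. It remains open whether the exponent below the threshold is bounded independently of $d$, and whether the dependence on $K$ there can be made quasi-polynomial.

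## References

[Bondarenko *et al.*, 2013] Andriy Bondarenko, Danylo Radchenko, and Maryna Viazovska. Optimal asymptotic bounds for spherical designs. *Annals of Mathematics*, 178(2):443–452, 2013.

[Cour *et al.*, 2011] Timothée Cour, Benjamin Sapp, and Ben Taskar. Learning from partial labels. *JMLR*, 12:1501–1536, 2011.

[Damian *et al.*, 2025] Alex Damian, Jason D. Lee, and Joan Bruna. The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500, 2025.

[Delsarte, 1973] Philippe Delsarte. An algebraic approach to the association schemes of coding theory. *Philips Research Reports Supplements*, 10, 1973.

[Diakonikolas *et al.*, 2017] Ilias Diakonikolas, Daniel M. Kane, and Alistair Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

[Diakonikolas *et al.*, 2025a] Ilias Diakonikolas, Giannis Iakovidis, Daniel M. Kane, and Nikos Zarifis. Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525, 2025.

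[Diakonikolas *et al.*, 2025b] Ilias Diakonikolas, Mingchen Ma, Lisheng Ren, and Christos Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413, 2025.

[Diakonikolas *et al.*, 2026] Ilias Diakonikolas, Daniel M. Kane, and Mingchen Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.

[Eskenazis and Ivanisvili, 2020] Alexandros Eskenazis and Paata Ivanisvili. Dimension independent Bernstein–Markov inequalities in Gauss space. *Journal of Approximation Theory*, 253, 2020.

[Fotakis *et al.*, 2021] Dimitris Fotakis, Alkis Kalavasis, Vasilis Kontonis, and Christos Tzamos. Efficient algorithms for learning from coarse labels. In *COLT*, 2021.

[Kearns, 1998] Michael Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6):983–1006, 1998.

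[Klivans *et al.*, 2008] Adam R. Klivans, Ryan O'Donnell, and Rocco A. Servedio. Learning geometric concepts via Gaussian surface area. In *FOCS*, 2008.

[Ledoux and Talagrand, 1991] Michel Ledoux and Michel Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[Liu and Dietterich, 2014] Li-Ping Liu and Thomas G. Dietterich. Learnability of the superset label learning problem. In *ICML*, 2014.

[O'Donnell, 2014] Ryan O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Plotkin, 1960] Morris Plotkin. Binary codes with specified minimum distance. *IRE Transactions on Information Theory*, 6(4):445–450, 1960.

[Read *et al.*, 2014] Jesse Read, Concha Bielza, and Pedro Larrañaga. Multi-dimensional classification with super-classes. *IEEE TKDE*, 26(7):1720–1733, 2014.

[Shalev-Shwartz and Ben-David, 2014] Shai Shalev-Shwartz and Shai Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

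[Szörényi, 2009] Balázs Szörényi. Characterizing statistical query learning: Simplified notions and proofs. In *ALT*, 2009.

[Talagrand, 1990] Michel Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proceedings of the AMS*, 108(2):363–369, 1990.

[Wang *et al.*, 2020] Haobo Wang, Weiwei Liu, Yang Zhao, Tianlei Hu, Ke Chen, and Gang Chen. Learning from multi-dimensional partial labels. In *IJCAI*, 2020.

[Yoshida *et al.*, 2021] Shuhei M. Yoshida, Takashi Takenouchi, and Masashi Sugiyama. Lower-bounded proper losses for weakly supervised classification. In *ICML*, 2021.
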